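# Finite-Memory Tracking with Erasures: Sharp Limits and a Memory Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that tracks its position from unreliable odometry knows that position only roughly. The low-order bits of its estimate are mostly noise, and ignoring them at decision time costs almost nothing. Can a finite-state controller also leave them out of its memory? We show that it cannot in the beacon–odometry POMDP of Kutay, Eryilmaz and Shroff, whose memory–performance curve was known only without erasures. Our main converse says that $M$ states locate an $n$-step random walk on a $K$-cycle to within $r$ with probability at most $(1+\delta)M/K+O_\delta(r/\min\{K,\sqrt n\})$. The leading term is the same as for exact tracking. Together with a second converse, this gives the asymptotic curve, with its leading constant, outside a crossover window of boundedly many bits. The first bits each double the reward. An arbitrarily long run of further bits adds asymptotically nothing. The last bits again double the reward.

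## 1 Introduction

The memory of a finite-state controller (FSC) must support both the current action and its own next update. The decision-witness converse of Kutay, Eryilmaz and Shroff [1] measures the first requirement: it holds for every summary of the history with $2^B$ values, whether or not that summary can be updated recursively. They show that this approach is tight for tracking on a cycle of length $K$ when $2^B\mid K$ and no reading is erased.

Erasures separate the two requirements. They spread the posterior over many positions, so a coarse estimate supports a nearly optimal action. But the odometry that maintains the estimate still arrives in small steps. We ask whether a controller can integrate these steps using fewer states than exact tracking needs. To leading order, it cannot.

**Related Work.** With erasures, [1] gives bounds that do not match. Its witness requires that no erasure has occurred since the last reliable beacon, which is rare in the regime we study.

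The closest converses come from streaming and limited-memory inference [2]. Braverman, Garg and Woodruff [3] show that estimating a sum of $n$ random signs to within a small multiple of $\sqrt n$ needs $\Omega(\log n)$ bits, and [4] extends this to several passes. Braverman, Garg and Zamir [5] identify $n^{-1/3}$ as the bias at which coin testing passes from logarithmic to polynomial width. The cube root in our Theorem 1 reflects the same phenomenon, and we do not claim that exponent as new. Feng and Meng [6] separate the costs of describing and maintaining a sliding-window count. Wu, Wang and Deng [7] use modular counters for order-optimal streaming mean estimation. These are order-of-magnitude results. A curve on which one bit doubles the reward requires the number of states to within a factor $1+o(1)$.

Our proofs use four classical ideas: Lindeberg replacement, potential bounds on martingale variation (see [8]), the Garsia–Neveu inequality [9], and the discrete Tanaka formula. We prove the versions we need.

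**Contributions.**

1. **A sharp converse for approximate tracking.** Theorem 1 bounds what odometry can add to a stored starting point. Theorem 2 shows that tolerating a small error does not improve the leading constant of exact tracking. Corollary 1 gives the exact asymptotic state–success tradeoff for counting fair coins to within $o(\sqrt n)$.
2. **The frontier with erasures.** Theorem 3 shows that one of two elementary controllers is asymptotically optimal outside a bounded crossover window. Corollary 2 gives the curve in closed form. Inside the window we determine it only up to a constant factor.
3. **A limit of decision witnesses.** Removing one bit from the exact tracker can lose half the optimal value, while converses based on arbitrary summaries certify only a vanishing fraction of that loss.

*Notation.* We write $M=2^B\le K$ and $\varepsilon=M/K$. No proof needs $M$ to be a power of two. For $x\in\mathbb Z_K$, $|x|$ is the cyclic distance to $0$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the step law. The constant $C_\delta$ may also depend on $\delta$. We write $a\sim b$ when $a/b\to1$.

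## 2 Tracking with Erasures under Finite-Memory Constraints

We use the model of [1]. The position starts uniformly on $\mathbb Z_K$ and moves by $X_t=X_{t-1}+D_t$. The steps are independent and uniform on $\{-m,\dots,m\}$, with variance $\sigma^2$, where $m\ge1$ and $K\ge2m+1$.

The reading $Y_t$ is a beacon with probability $q\in(0,1)$ and odometry otherwise. Independently, it is erased with probability $p\in[0,1)$. A reliable beacon shows $X_t$, and reliable odometry shows $D_t$. The reading $Y_0$ is a reliable beacon. The reward is $\mathbf 1\{A_t=X_t\}$ and the discount is $\gamma\in(0,1)$.

**Definition 1 (Finite-state controllers [1]).** A $B$-bit FSC has memory $Z_t\in[M]$ and possibly randomized, time-varying rules
$$A_t\sim\pi_t(\cdot\mid Z_t,Y_t),\qquad Z_{t+1}\sim\varphi_t(\cdot\mid Z_t,Y_t,A_t).$$
The best value in this class is $V^*(B)$, the full-history value is $V^*$, and $D(B)\triangleq V^*-V^*(B)$.

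Reliable beacons give the discounted reward $V_{\rm b}\triangleq1+\gamma q(1-p)/(1-\gamma)$ without any memory. We subtract it, and we define the effective time between beacons:
$$R^*\triangleq V^*-V_{\rm b},\qquad R(B)\triangleq V^*(B)-V_{\rm b},\qquad T\triangleq\frac1{1-\gamma(1-q(1-p))}.$$

Let $W_k$ be the integer sum of $k$ steps and $\phi_k$ its law modulo $K$. Let $\Phi_k(l)$ be the sum of the $l$ largest values of $\phi_k$, interpolated linearly for $l\in[0,K]$. Define
$$f_k\triangleq\Phi_k(1),\qquad h_k\triangleq\varepsilon\,\Phi_k(1/\varepsilon).$$
After $k$ unseen steps, $f_k$ is the best success probability from a known start, and $h_k$ is the best from an $M$-valued description of the start (Lemma 1).

## 3 Memory-Performance Lower Bounds via Collisions

Between beacons, an FSC acts as the following simpler machine. In this section the step law may be any symmetric law on $\{-m,\dots,m\}$ that is nonincreasing in $|d|$ and gives positive mass to $1$.

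**Definition 2 (Tracker).** An $M$-state tracker of length $n$ starts from $(X_0,Z_0)\in\mathbb Z_K\times[M]$, where $X_0$ is uniform and the joint law is otherwise arbitrary. Using fresh steps and fresh randomness, it evolves by
$$X_i=X_{i-1}+D_i,\qquad Z_i\sim\varphi_i(\cdot\mid Z_{i-1},D_i),$$
and it answers $A\sim\pi(\cdot\mid Z_n)$ in $\mathbb Z_K$. We write $\mathcal F_i$ for the history of positions, steps and states through time $i$.

If $j$ additional steps are erased, the tracker's expected reward is $\mathbb E\phi_j(A-X_n)$. Both of our converses study how often two independent runs occupy the same memory state.

**Theorem 1 (Value of odometry).** *For every tracker and every $j\ge0$,*
$$\bigl(\mathbb E\phi_j(A-X_n)\bigr)^{1/3}\le h_{n+j}^{1/3}+C(\varepsilon f_j)^{1/3}.$$

*Proof.* See Appendix B. ∎

**Theorem 2 (Approximate tracking converse).** *For every $\delta>0$, every tracker, and every integer $r\ge0$,*
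$$\mathbb P(|A-X_n|\le r)\le(1+\delta)\frac MK+C_\delta\,r\left(\frac1K+\frac1{\sqrt{n+1}}\right).$$

*Proof.* See Appendix C. ∎

**Interpretation of Theorems 1 and 2.**

- *Ignoring odometry.* A tracker that discards every step can earn $h_{n+j}$. Theorem 1 makes this asymptotically optimal when $\varepsilon f_j\ll h_{n+j}$.
- *No gain from tolerance.* An arbitrary $M$-valued summary can locate $X_n$ to within $r$ with probability $\min\{1,(2r+1)M/K\}$. Recursive memory loses the whole factor $2r+1$, up to a term comparable to the success probability of guessing $X_0$.
- *Why the constant is one.* The conditional mean of an accurate answer must follow almost every step of the walk. Two runs therefore share a state essentially no more often than two walks share a position. This forces one state per position tracked.

The converse also applies when the start is known.

**Corollary 1 (Counting coins).** *Let $M_n/\sqrt n\to\kappa\in(0,\infty)$ and $0\le r_n=o(\sqrt n)$. Consider randomized, time-varying machines with $M_n$ states that read $n$ fair coins once and answer from their final state. The best probability of estimating the number of heads to within $r_n$ tends to $\mathbb P(|\mathcal N(0,1)|\le\kappa)$. A counter modulo $M_n$ attains this limit with tolerance zero.*

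*Proof.* See Appendix C.3. ∎

## 4 Hold or Count: Two Designs that Attain the Frontier

### 4.1 Architectures

Divide $\mathbb Z_K$ into $M$ *balanced arcs*, whose lengths differ by at most one, and fix a central point of each. Both controllers below answer correctly at reliable beacons and keep their memory unchanged at erasures.

**Definition 3 (Hold and count controllers).**

(i) **Hold.** At a reliable beacon, store the arc containing the position. Never store odometry. Answer the center of the stored arc, plus the current odometry reading if it is reliable.

(ii) **Count.** Let $g=\lfloor(K-M)/2\rfloor$. At a reliable beacon, lift the position to $\{-g,\dots,K-1-g\}$ and store it modulo $M$. Add each reliable odometry reading modulo $M$. Answer the updated residue, as an element of $\{0,\dots,M-1\}$.

When $M\mid K$, count is the quotient-propagation controller of [1]. We write $R_{\rm hold}$ and $R_{\rm cnt}$ for the two values minus $V_{\rm b}$.

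For comparison, let $R_{\rm one}$ be the corresponding value of a *one-shot summary*. It uses the full history to find the arc containing the last beacon position plus the reliable odometry received since, excluding the current reading. It then answers as hold does. A converse valid for arbitrary $M$-valued summaries cannot certify a loss above $R^*-R_{\rm one}$. This applies to Theorem 1 of [1], summed over time, and to its Proposition 1.

To evaluate the designs, let $\mathsf a$ be geometric on $\{1,2,\dots\}$ with mean $T$. Erase each of $\mathsf a$ readings independently with probability $\bar p\triangleq p/(1-q(1-p))$. Let $J$ count the erasures, and let $N$ count the reliable readings among the first $\mathsf a-1$.

**Proposition 1 (Values of the designs).** *With $w\triangleq V_{\rm b}(T-1)$,*
$$R^*=w\,\mathbb Ef_J,\qquad R_{\rm one}=w\,\mathbb Eh_J,\qquad R_{\rm hold}=w\,\mathbb Eh_{N+J}.$$
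*Moreover, $R_{\rm cnt}\ge(1-4\sigma\sqrt T/K)\,\varepsilon R^*$. If $M\mid K$, then $R_{\rm cnt}\ge\varepsilon R^*$.*

*Proof.* See Appendix D.1. ∎

### 4.2 Performance

**Theorem 3 (Frontier with erasures).** *For every $\delta>0$ and all $K,p,q,\gamma$ and $M\le K$,*
$$R(B)\le(1+\delta)\max\{R_{\rm hold},\varepsilon R^*\}+C_\delta\min\{R_{\rm hold},\varepsilon R^*\}.$$
*If $M\mid K$, the better of hold and count earns at least $\max\{R_{\rm hold},\varepsilon R^*\}$. In general it earns at least $1-4\sigma\sqrt T/K$ times this amount.*

*Proof.* See Appendix D.2. ∎

**Corollary 2 (The memory plateau).** *Fix $m$, and let the other parameters vary so that $pT\to\infty$ and $K/\sqrt T\to\infty$. Put $x=\varepsilon\sigma\sqrt{2T}$ and $\Psi(x)=x(1-e^{-1/x})$. Then $R^*\sim V^*$ and*
$$\frac{R(B)}{R^*}\sim\begin{cases}\sqrt p\,\Psi(x)&\text{if }\varepsilon/\sqrt p\to0,\\ \varepsilon&\text{if }\varepsilon/\sqrt p\to\infty.\end{cases}$$
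*If $\varepsilon/\sqrt p$ stays bounded away from $0$ and $\infty$, so does $R(B)/(\varepsilon R^*)$. At every budget, $R_{\rm one}/R^*\sim\Psi(\sqrt p\,x)$.*

*Proof.* See Appendix D.3. ∎

**Interpretation of Corollary 2.** The curve has three parts.

| Memory states | $R(B)/R^*$ | Optimal design | Effect of one more bit |
|---|---|---|---|
| $M\ll K/\sqrt T$ | $\sigma\sqrt{2pT}\,M/K$ | hold | doubles the reward |
| $K/\sqrt T\ll M\ll K\sqrt p$ | $\sqrt p$ | hold | none to leading order |
| $K\sqrt p\ll M\le K$ | $M/K$ | count | doubles the reward, up to $M=K$ |

- *Length of the plateau.* The plateau spans about $\frac12\log_2(pT)$ bits. The posterior has width of order $\sqrt{pT}$, so this is the number of low-order position bits that are noise.
- *Recursive versus one-shot memory.* A one-shot summary is nearly optimal once $M\gg K/\sqrt{pT}$. When $p\to0$, an FSC is nearly optimal only if $M\sim K$.
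- *The last bit.* For $p\to0$ and $M=K/2$, we have $D(B)/V^*\to\frac12$, while $(R^*-R_{\rm one})/V^*\to0$.

## 5 Conclusion

In the tracking model with erasures, updating the memory requires much finer distinctions than choosing an action. Outside the crossover, an asymptotically optimal controller either stores no odometry or integrates it at full resolution. Two limitations remain. We do not know the leading constant when $M$ is of order $K\sqrt p$. Also, our proof gives a very large $C_\delta$, so the sharp constants should be read asymptotically.

## Appendix A. Preliminaries

We use the local central limit theorem (LCLT) [10, Chapter 2]. For a symmetric, finite-range, irreducible and aperiodic walk on $\mathbb Z$ with step variance $\sigma^2$,
$$\sup_x\left|\sqrt k\,\mathbb P(W_k=x)-(2\pi\sigma^2)^{-1/2}e^{-x^2/(2\sigma^2k)}\right|\to0.$$

**Lemma 1 (Random-walk estimates).** *Let $\mu_k$ be the law of $W_k$ on $\mathbb Z$, and let $s=\sqrt{k+1}$.*

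*(i) $\mu_k(x)\le Cs^{-1}e^{-|x|/s}$ and $|\mu_k(x+1)-\mu_k(x)|\le Cs^{-2}e^{-|x|/s}$.*

*(ii) $\phi_k(x)$ is a nonincreasing function of $|x|$, and $f_k$ is nonincreasing in $k$. Also $f_k\asymp1/K+1/s$ and $h_k\asymp\min\{\varepsilon,f_k\}$.*

*(iii) For any partition $(\mathcal C_z)_{z\in[M]}$ of $\mathbb Z_K$ and any points $a_z$, we have $K^{-1}\sum_z\sum_{x\in\mathcal C_z}\phi_k(a_z-x)\le h_k$. Balanced arcs with their centers give equality.*

*(iv) Every tracker satisfies $\mathbb E\phi_j(A-X_n)\le\min\{\varepsilon,f_j\}$.*

*Proof.* (i) For $\theta=\pm1/s$, Fourier inversion gives
$$e^{\theta x}\mu_k(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\bigl(\mathbb Ee^{(\theta+\mathrm i\xi)D}\bigr)^ke^{-\mathrm i\xi x}\,d\xi.$$
The step is bounded with mean zero, and its exponentially tilted law gives mass at least $c$ to both $0$ and $1$. Hence $|\mathbb Ee^{(\theta+\mathrm i\xi)D}|\le e^{C\theta^2-c\xi^2}$, which proves the first bound. Taking a difference in $x$ inserts the factor $e^{-\theta-\mathrm i\xi}-1=O(|\theta|+|\xi|)$, which proves the second.

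(ii) A nonnegative nonincreasing function of $|x|$ is a nonnegative combination of indicators of centered arcs. The convolution of two such indicators is nonincreasing in $|x|$. This proves the first claim by induction. Convolution with a probability law cannot increase a maximum, so $f_k$ is nonincreasing.

Summing (i) over a residue class gives $f_k\le C(1/K+1/s)$. Chebyshev's inequality gives $\Phi_k(l_0)\ge\frac12$ for some $l_0\le C\min\{K,s\}$, and this yields the reverse bound. Since $\Phi_k$ is concave and nondecreasing,
$$\tfrac12\min\{1,l/l_0\}\le\Phi_k(l)\le\min\{1,lf_k\}.$$
Taking $l=1/\varepsilon$ gives the estimate for $h_k$.

(iii) The inner sum is at most $\Phi_k(|\mathcal C_z|)$, and Jensen's inequality gives the bound. For balanced arcs, the first step is an equality by (ii). The second is an equality because $\Phi_k$ is linear between consecutive integers.

(iv) The bound $f_j$ is immediate. For the bound $\varepsilon$, use $\mathbb P(X_n=x,Z_n=z)\le1/K$ and sum over $x$ and $z$. ∎

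## Appendix B. Proof of Theorem 1

A *node* is a time–state pair $v=(i,z)$. We write $P_v=\mathbb P(Z_i=z)$.

**Lemma 2 (Weighted variation).** *Let $(Z_i)_{i\le\ell}$ be a finite, possibly time-inhomogeneous Markov chain with respect to $(\mathcal F_i)$, with a deterministic start. Let $u_i\ge0$ be functions such that $U_i=u_i(Z_i)$ is a martingale. Let $\omega_i\ge0$ be $\mathcal F_i$-measurable, and put $\omega=\max_i\omega_i$. Then*
$$\sum_{i<\ell}\mathbb E\bigl[\omega_i|U_{i+1}-U_i|\bigr]\le C\|\omega\|_9\,U_0^{2/3}\Bigl(\sum_{i<\ell}\sum_zu_i(z)\Bigr)^{1/3}.$$

*Proof.* Write $u_v=u_i(z)$. Nodes with $P_vu_v=0$ contribute nothing to the left side, so we omit them. Given $Z_i=z$, let $\xi_v=U_{i+1}/u_v$, which has mean one. Put $d_v=\mathbb E|\xi_v-1|$ and $\omega_v=\mathbb E[\omega_i\mid Z_i=z]$. By the Markov property and Hölder's inequality, the left side equals
$$\sum_vP_v\omega_vu_vd_v\le\Bigl(\sum_vP_v\omega_v^3u_v^{1/2}d_v^2\Bigr)^{1/3}\Bigl(\sum_vP_v^2u_v^{3/2}d_v\Bigr)^{1/3}\Bigl(\sum_vu_v\Bigr)^{1/3}.\tag{1}$$

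*First factor.* Cauchy–Schwarz gives $d_v^2\le4\mathbb E(\sqrt{\xi_v}-1)^2=8(1-\mathbb E\sqrt{\xi_v})$. Hence, at node $v$,
$$q_i\triangleq\mathbb E\bigl[\sqrt{U_i}-\sqrt{U_{i+1}}\mid\mathcal F_i\bigr]\ge u_v^{1/2}d_v^2/8.$$
Let $Q=\sum_iq_i$ and $S=\max_i\sqrt{U_i}$. For $t>0$, stop at the first $i$ with $q_0+\dots+q_i>t$. The conditional mean of $\sum_{k\ge i}q_k$ is then at most $\sqrt{U_i}$, so
$$\mathbb E(Q-t)_+\le\mathbb E[S\,\mathbf 1\{Q>t\}].$$
Integrating against $t^{-1/2}dt$ and applying Hölder's inequality gives $\|Q\|_{3/2}\le\frac32\|S\|_{3/2}$. Doob's inequality $\mathbb P(S>t)\le U_0/t^2$ gives $\|S\|_{3/2}\le CU_0^{1/2}$. By Jensen's and Hölder's inequalities, the first sum on the right of (1) is at most
$$8\,\mathbb E[\omega^3Q]\le C\|\omega\|_9^3\,U_0^{1/2}.$$

*Second factor.* The function $\Gamma(x,y)=\min\{x\sqrt y,\,y\sqrt x\}$ is concave in each variable. For an independent copy $U'$, the process $\Gamma(U_i,U_i')$ is therefore a nonnegative supermartingale. Moreover,
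$$\mathbb E\Gamma(\xi_v,\xi_v')\le\mathbb E\min\{\xi_v,\sqrt{\xi_v}\}\le\mathbb E\bigl[\xi_v-\tfrac12(\xi_v-1)_+\bigr]=1-d_v/4.$$
When both copies are at $v$, the supermartingale thus drops by at least $u_v^{3/2}d_v/4$ in expectation. This event has probability $P_v^2$. Hence the second sum on the right of (1) is at most $4U_0^{3/2}$. ∎

**Proof of Theorem 1.** We replace the steps read by the tracker with independent copies, one at a time. Define
$$g_i(y)=\mathbb E\phi_{j+n-i}(A+y-X_i),\qquad\bar g_i=\max_yg_i(y).$$
The reward is at most $\bar g_n$. Given $Z_0$, the answer is independent of $X_0$. Choosing the best answer $a_z$ for each initial state and applying Lemma 1(iii) gives
$$\bar g_0\le\frac1K\sum_x\max_z\phi_{n+j}(a_z-x)\le h_{n+j}.$$

Let $u_i^a(z)$ be the probability of answering $a$ from node $(i,z)$, and let $U_i^a=u_i^a(Z_i)$. Put $k=j+n-i-1$. We have $\mathbb E[\phi_k(x-D_{i+1})]=\phi_{k+1}(x)$, and $U^a$ is a martingale. Therefore
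$$g_{i+1}(y)-g_i(y)=\sum_a\mathbb E\Bigl[(U_{i+1}^a-U_i^a)\bigl(\phi_k(a+y-X_{i+1})-\phi_k(a+y-X_i)\bigr)\Bigr].\tag{2}$$

Group the indices $0\le i<n$ into blocks on which $\ell\le j+n-i<2\ell$, where $\ell=(j+1)2^\nu$ and $\nu\ge0$. Fix a nonempty block $i_0\le i<i_1$. It has at most $\ell$ indices. Put
$$s=\sqrt{2\ell},\qquad\psi(x)=\frac1s\sum_{x'\in\mathbb Z:\ x'\equiv x\ (\mathrm{mod}\ K)}e^{-|x'|/s}.$$
Then $\sum_x\psi(x)\le C$, and $\psi(x+d)\le e^{|d|/s}\psi(x)$ for every integer $d$. By Lemma 1(i), the last factor in (2) has absolute value at most
$$Cs^{-1}\omega_i\,\psi(a+y-X_{i_0}),\qquad\omega_i=\exp\bigl(|D_{i_0+1}+\dots+D_i|/s\bigr).$$
These weights are independent of $\mathcal F_{i_0}$. Doob's and Hoeffding's inequalities give $\|\max_i\omega_i\|_9\le C$.

Let $n_a=\sum_{i_0\le i<i_1}\sum_zu_i^a(z)$, so that $\sum_an_a\le M\ell$. Apply Lemma 2 conditionally on $\mathcal F_{i_0}$, then Hölder's inequality and the uniformity of $X_{i_0}$:
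$$\begin{aligned}g_{i_1}(y)-g_{i_0}(y)&\le\frac Cs\sum_a\mathbb E\bigl[\psi(a+y-X_{i_0})(U_{i_0}^a)^{2/3}n_a^{1/3}\bigr]\\&\le\frac Cs\bigl(\mathbb E\psi(A+y-X_{i_0})\bigr)^{2/3}\Bigl(\frac{M\ell}K\Bigr)^{1/3}.\end{aligned}$$
With $k_0=j+n-i_0<s^2$, we have $\psi*\phi_{k_0}\ge\psi\,\mathbb Ee^{-|W_{k_0}|/s}\ge e^{-\sigma}\psi$. Consequently
$$\mathbb E\psi(A+y-X_{i_0})\le C\sum_x\psi(x)g_{i_0}(y-x)\le C\bar g_{i_0}.$$
Thus $\bar g_{i_1}\le\bar g_{i_0}+C(\varepsilon/\sqrt\ell)^{1/3}\bar g_{i_0}^{2/3}$, which implies
$$\bar g_{i_1}^{1/3}\le\bar g_{i_0}^{1/3}+C(\varepsilon/\sqrt\ell)^{1/3}.$$
Sum this geometric series over the blocks, and use $1/\sqrt{j+1}\le Cf_j$. ∎

## Appendix C. Proof of Theorem 2

We first count the states of a machine that is almost always accurate. We then extract such machines from an arbitrary tracker.

### C.1 Counting states by collisions

**Lemma 3 (Collision count).** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $\tau\ge C_\delta$ and $\Lambda\ge1$. Run the recursion of Definition 2 for $\tau$ steps, with positions in $\mathbb Z$, from a finitely supported measure $\beta$ on $\mathbb Z\times[M]$. Suppose $\sum_z\beta(x,z)\le1$ for every $x$, and the total mass $b$ is at most $\Lambda\sqrt\tau$. Then, for any $g:[M]\to\mathbb R$ and any sets $\mathcal Z_i\subseteq[M]$,*
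$$\frac1\tau\sum_{i<\tau}|\mathcal Z_i|\ge(1-\delta)b-C_\delta\mathcal E,$$
*where, with $\mathbb E_\beta$ and $\mathbb P_\beta$ denoting unnormalized integrals,*
$$\mathcal E\triangleq\frac{\Lambda^2}\tau\mathbb E_\beta\bigl(g(Z_\tau)-X_\tau\bigr)^2+\frac1\tau\sum_{i<\tau}\mathbb P_\beta(Z_i\notin\mathcal Z_i).$$

*Proof.* Assume $b>0$, normalize $\beta$ to a probability measure, and put $\eta=\mathcal E/b$. It suffices to prove the lower bound $(1-\delta)b$ when $\eta\le\eta_0(\delta)$ and $\tau$ is large. For $\eta>\eta_0$, taking $C_\delta\ge1/\eta_0$ makes the claim trivial.

Let $\hat X_i=\mathbb E[g(Z_\tau)\mid Z_i]$. Both $\hat X_i$ and $E_i=\hat X_i-X_i$ are martingales, and $\mathbb EE_\tau^2\le\eta\tau/\Lambda^2$. Given $\mathcal F_i$, the law of the future increments of $E$ depends only on $Z_i$.

Fix an integer $k$. Call $(i,z)$ *regular* if $i\le\tau-k$, $z\in\mathcal Z_i$, and
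$$\mathbb E[(E_{i+k}-E_i)^2\mid Z_i=z]\le1/k.$$
Orthogonality of increments gives $\sum_i\mathbb E(E_{i+k}-E_i)^2\le k\eta\tau$. By Markov's inequality,
$$\sum_{v\text{ regular}}P_v\ge\tau-k-(1+k^2)\eta\tau.\tag{3}$$

Take an independent copy of the process, marked by primes. The martingale $H_i=\hat X_i-\hat X_i'$ vanishes whenever the copies share a state. Define
$$G_k=\sum_{l=0}^{k-1}\mathbb P(W_l=W_l'),\qquad F_k=\mathbb E|W_k-W_k'|.$$
The LCLT and the central limit theorem give $G_k\sim\sqrt{k/\pi}/\sigma$ and $F_k\sim2\sigma\sqrt{k/\pi}$. Hence $F_k/G_k\to2\sigma^2$. We take $k$ large enough that $F_k>2$.

Suppose the copies meet at a regular node at time $i$. For $l\le k$, the variable $H_{i+l}$ is the difference of their next $l$ step sums, plus an error with conditional second moment at most $2/k$. That difference is an integer. So $H_{i+l}=0$ has conditional probability at most $\mathbb P(W_l=W_l')+2/k$. The expected number of meetings at times $i,\dots,i+k-1$ is therefore at most $G_k+2$. Also, the conditional mean of $|H_{i+k}|$ is at least $F_k-2$.

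Cover the regular meetings greedily by disjoint intervals of $k$ consecutive times, each starting at a regular meeting. The starting points are stopping times. Let $\nu$ be the expected number of intervals. Since $|H_i|$ is a submartingale,
$$\sum_{v\text{ regular}}P_v^2\le(G_k+2)\nu,\qquad(F_k-2)\nu\le\mathbb E|H_\tau|-\mathbb E|H_0|.\tag{4}$$

For a symmetric integer variable $W$, the numbers $\mathbb E|y+W|-|y|=\mathbb E(|W|-|y|)_+$ are nonnegative, and their sum over $y\in\mathbb Z$ is $\mathbb EW^2$. Apply this to $W=W_\tau-W_\tau'$, and use $\mathbb P(X_0-X_0'=y)\le1/b$:
$$\mathbb E|H_\tau|-\mathbb E|H_0|\le\frac{2\sigma^2\tau}b+4\|E_\tau\|_2\le\bigl(2\sigma^2+4\sqrt\eta\bigr)\frac\tau b.\tag{5}$$
The last step uses $b\le\Lambda\sqrt\tau$.

By Cauchy–Schwarz and (3)–(5), the number of regular nodes is at least
$$b\tau\,\Bigl(1-\frac k\tau-(1+k^2)\eta\Bigr)_+^2\,\frac{F_k-2}{(G_k+2)(2\sigma^2+4\sqrt\eta)}.$$
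Choose $k$ large, then $\eta_0$ small and $\tau$ large. This quantity is then at least $(1-\delta)b\tau$. ∎

### C.2 Proof of the theorem

Write $\Delta=A-X_n$. The case $r=0$ is Lemma 1(iv). For $r\ge1$, we have $\phi_{r^2}(x)\ge c/r$ on $|x|\le r$, by the LCLT for large $r$ and by positivity for small $r$. Theorem 1 with $j=r^2$ and Lemma 1(ii) give
$$\mathbb P(|\Delta|\le r)\le C(\varepsilon+rf_n).\tag{6}$$

Fix $\delta\in(0,1)$. We will choose integers $\rho\ge2$ and $L\ge100\rho^2$ depending only on $\delta$ and the step law. If $L^{2L}rf_n>\varepsilon$, then (6) already proves the theorem. So assume $L^{2L}rf_n\le\varepsilon$.

*Step 1: a scale at which errors are rare.* By (6), $\mathbb P(|\Delta|\le L^{2L}r)\le C\varepsilon$. Hence one of the $L$ scales $s=L^{2\nu+1}r$, $0\le\nu<L$, satisfies
$$\mathbb P(s/L<|\Delta|\le Ls)\le C\varepsilon/L.\tag{7}$$
Put $\alpha=\mathbb P(|\Delta|\le s/L)$. Then $\mathbb P(|\Delta|\le r)\le\alpha\le C\varepsilon$. Since $Lsf_n\le\varepsilon$, we also have $K\ge Ls$ and $n+1\ge c(Ls/\varepsilon)^2$.

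*Step 2: a window in which the success probability barely moves.* Put $\tau=s^2$ and $S_i=\mathbb P(|\Delta|\le s/L\mid\mathcal F_i)$. For large $L$, there are at least $c(L/\varepsilon)^2$ disjoint time windows of length $\tau$. The mean squared increments of $S$ over these windows sum to at most one. Choose the window with the smallest one, and renumber it $0,\dots,\tau$. Then
$$\mathbb E|S_\tau-S_0|\le C\varepsilon/L.\tag{8}$$
Subtract from $A$ the sum of the steps after this window, and call the result $A$ again. It is generated from $Z_\tau$ by fresh randomness. We thus have a tracker of length $\tau$ with the same error $\Delta=A-X_\tau$. The variable $S_0$ is a function of $(X_0,Z_0)$.

*Step 3: localization.* For $y\in\mathbb Z_K$, let $I_y$ and $I_y^+$ be the arcs about $y$ of radii $\rho^2s$ and $(\rho^2+2\rho)s$. Write $|I|$ and $|I^+|$ for their sizes. The diameter of $I_y^+$ is at most $4\rho^2s<K/2$, so we identify it isometrically with an integer interval.

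Let $u_i^y(z)$ be the probability of answering in $I_y^+$ from node $(i,z)$. Let $g^y(z)=\mathbb E[A\mid A\in I_y^+,Z_\tau=z]$, with value $y$ if the condition has probability zero. For $\lambda\in(0,1)$, apply Lemma 3 with $g=g^y$, $\Lambda=3\rho^2$, and
$$\mathcal Z_i=\{z:u_i^y(z)>\lambda\},\qquad\beta(x,z)=K\,\mathbb P(X_0=x,Z_0=z,S_0>\lambda)\,\mathbf 1\{x\in I_y\}.$$
The hypotheses hold for large $L$, because $X_0$ is uniform and $\tau\ge L^2$.

Sum over $y$, integrate over $\lambda$, and divide by $K|I|$. Since $\sum_yu_i^y(z)=|I^+|$, the left side becomes $\varepsilon|I^+|/|I|\le\varepsilon(1+2/\rho)$. The mass $b$ becomes $\mathbb ES_0=\alpha$.

To express the error terms, let $\mathsf y$ be $X_0$ plus an independent uniform integer offset in $[-\rho^2s,\rho^2s]$, and adjoin it to $\mathcal F_0$. Let $W$ be the integer sum of the steps in the window. Put $U_i=u_i^{\mathsf y}(Z_i)$ and $\hat A=g^{\mathsf y}(Z_\tau)$. We obtain
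$$(1-\delta)\alpha\le\varepsilon\Bigl(1+\frac2\rho\Bigr)+C_\delta\Bigl(\frac{9\rho^4}\tau\mathbb E\bigl[S_0(\hat A-X_0-W)^2\bigr]+\max_i\mathbb E(S_0-U_i)_+\Bigr).\tag{9}$$

*Step 4: the error terms.* Put $\zeta=1/L+e^{-c\rho^2}$. On $\{|W|\le\rho s\}$, the point $X_0+W$ and every answer within $s/L$ of it lie in $I_{\mathsf y}^+$. So $S_\tau\le U_\tau$ on this event. The process $U$ is a martingale and $W$ is independent of $\mathcal F_0$. Jensen's inequality, (8) and Hoeffding's inequality give
$$\mathbb E(S_0-U_i)_+\le\mathbb E(S_0-U_\tau)_+\le\mathbb E|S_0-S_\tau|+\alpha\,\mathbb P(|W|>\rho s)\le C\varepsilon\zeta.$$

On the same event, $S_0\le U_\tau+|S_0-S_\tau|$ and $|\hat A-X_0-W|\le4\rho^2s$. Jensen's inequality also gives
$$U_\tau(\hat A-X_0-W)^2\le\mathbb E\bigl[|\Delta|^2\,\mathbf 1\{|\Delta|\le4\rho^2s\}\mid\mathcal F_\tau\bigr].$$
By (7) and (8), this event contributes at most $\alpha\tau/L^2+C\rho^4\tau\varepsilon/L$ to the squared-error expectation in (9). Its complement contributes at most
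$$\alpha\,\mathbb E\bigl[(4\rho^2s+|W|)^2\,\mathbf 1\{|W|>\rho s\}\bigr]\le C\rho^4\tau\varepsilon e^{-c\rho^2}.$$

Substituting into (9),
$$(1-\delta)\alpha\le\varepsilon\bigl(1+2/\rho+C_\delta\rho^8\zeta\bigr),$$
where $C_\delta$ does not depend on $\rho$ or $L$. Choose $\rho$ large and then $L$ large, so that the right side is at most $(1+\delta)\varepsilon$. Renaming $\delta$ completes the proof. ∎

### C.3 Proof of Corollary 1

The counter answers with the number of the correct residue among the $M_n$ integers nearest $n/2$. The central limit theorem gives its success probability.

For the converse, we may increase $r_n$ by a constant and assume that $n$ is even and that $r_n$ and the answers are integers. Read the coins in pairs. The number of heads in a pair, minus one, is a step with law $(\frac14,\frac12,\frac14)$. The order within a pair counts as the machine's own randomness.

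Fix $\delta,\theta\in(0,1)$ and $\rho>\kappa$. Put $n_0=\lfloor(1-\theta)n/2\rfloor$ and $K=2\lceil\rho\sqrt n\rceil+1$. Let $\alpha(x)$ be the success probability given $W_{n_0}=x$.

Draw $X_0$ uniformly from the integers with $|x|<K/2$, and draw $Z_0$ from the law of the machine's state given $W_{n_0}=X_0$. Run the remaining steps, subtract $n/2$ from the answer, and reduce modulo $K$. This is a tracker of length at least $\theta n/2$, so Theorem 2 gives
$$\sum_{|x|<K/2}\alpha(x)\le(1+\delta)M_n+o(\sqrt n).$$
Since $0\le\alpha\le1$, the success probability is at most the mass of that many most likely values of $W_{n_0}$, plus $\mathbb P(|W_{n_0}|>\rho\sqrt n)$. Its upper limit is therefore at most
$$\mathbb P\Bigl(|\mathcal N(0,1)|\le\frac{(1+\delta)\kappa}{\sqrt{1-\theta}}\Bigr)+\mathbb P(|\mathcal N(0,1)|>2\rho).$$
Let $\delta,\theta\to0$ and $\rho\to\infty$. ∎

## Appendix D. Performance Bounds

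### D.1 Proof of Proposition 1

The times at which the last reliable beacon is $a\ge1$ steps old have expected discounted weight $V_{\rm b}(1-1/T)^a$. These weights sum to $w$. After normalization, the pattern of readings since that beacon has the law defining $(\mathsf a,N,J)$.

Given the pattern, the full history leaves $J$ steps unknown. Actions do not affect the dynamics, so the optimal expected reward is $f_J$. The one-shot summary quantizes a uniform position and misses $J$ steps. Hold quantizes a uniform position and misses $N+J$ steps. Lemma 1(iii) gives their values.

For count, let $x$ be the lifted beacon position and $W$ the sum of the reliable odometry since then. The controller succeeds if $x+W\in\{0,\dots,M-1\}$ and the erased steps sum to zero modulo $K$. The second event is independent of the first and has probability $f_J$. If $M\mid K$, the first condition need only hold modulo $K$, and it then has probability $\varepsilon$.

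In general, given $W$, the number of lifts $x$ satisfying the first condition is at least
$$M-\min\{M,(|W|-g)_+\}\ge M(1-4|W|/K).$$
This inequality is immediate if $M\ge K/2$. If $M<K/2$, the subtracted term vanishes unless $|W|>K/4$.

The expected reward given the pattern is thus at least $\varepsilon f_J(1-4\sigma\sqrt{\mathsf a}/K)$. Since $\mathbb E[f_J\mid\mathsf a]$ is nonincreasing in $\mathsf a$, Chebyshev's association inequality gives $\mathbb E[\sqrt{\mathsf a}f_J]\le\sqrt T\,\mathbb Ef_J$. ∎

### D.2 Proof of Theorem 3

The achievability claims follow from Proposition 1. For the converse, fix an FSC and a time $t$ without a reliable beacon. Condition on the types and erasure indicators of all readings through $t$. Let $t_0$ be the time of the last reliable beacon. Let $n$ count the reliable readings strictly between $t_0$ and $t$, and let $j$ count the erasures in $(t_0,t]$.

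Start a tracker from $(X_{t_0},Z_{t_0+1})$ and feed it those $n$ steps. Updates at erased readings use only fresh randomness, so they can be absorbed into its kernels. If $Y_t$ is reliable odometry, also condition on $D_t$ and subtract it from the action. The erased steps are independent of this tracker. Hence the conditional expected reward is $\mathsf s=\mathbb E\phi_j(A-X_n)$.

Cubing Theorem 1 gives
$$\mathsf s\le(1+\delta)h_{n+j}+C_\delta\,\varepsilon f_j.\tag{10}$$
We claim also that
$$\mathsf s\le(1+\delta)\varepsilon f_j+C_\delta\,h_{n+j}.\tag{11}$$

If $j>n$ or $\varepsilon\le f_{n+j}$, Lemma 1 gives $\mathsf s\le\min\{\varepsilon,f_j\}\le Ch_{n+j}$. Otherwise it gives $f_n\le Ch_{n+j}$. In that case, write
$$\phi_j(x)=\sum_{0\le r\le K/2}\theta_r\mathbf 1\{|x|\le r\},\qquad\theta_r\ge0.$$
Here $\sum_r\theta_r=f_j$ and $\sum_rr\theta_r\le1$. Theorem 2 gives $\mathsf s\le(1+\delta)\varepsilon f_j+C_\delta f_n$, which proves (11).

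Average (10) and (11) with the discounted weights of Appendix D.1. This yields
$$R(B)\le(1+\delta)R_{\rm hold}+C_\delta\varepsilon R^*,\qquad R(B)\le(1+\delta)\varepsilon R^*+C_\delta R_{\rm hold}.$$
Use the inequality in which $1+\delta$ multiplies the larger term. ∎

### D.3 Proof of Corollary 2

Since $T\to\infty$, we have $\bar p\sim p$. Let $(k,\theta)$ be either $(J,pT)$ or $(N+J,T)$. In both cases, $k/\theta$ converges in law to a unit exponential.

In both cases we also have $\max_i\mathbb P(k=i)\le C/\theta$. For $N+J$, this holds because $N+J\in\{\mathsf a-1,\mathsf a\}$. For $J$, it follows from
$$\mathbb P(J=i)\le\frac1T\sum_{a\ge0}\mathbb P(\mathrm{Bin}(a,\bar p)=i)=\frac1{\bar pT}.$$

By Lemma 1(ii), values of $k$ outside $[\eta\theta,\theta/\eta]$ contribute at most $C\sqrt\eta+o(1)$ to $\sqrt\theta\,\mathbb E\phi_k(y)$. Inside that range the LCLT applies. Wrapping around the cycle is negligible there, by Lemma 1(i) and $K/\sqrt\theta\to\infty$. Letting $\eta\to0$, we find that whenever $y/\sqrt\theta\to u\in\mathbb R$,
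$$\sqrt\theta\,\mathbb E\phi_k(y)\to\int_0^\infty\frac{e^{-t-u^2/(2\sigma^2t)}}{\sqrt{2\pi\sigma^2t}}\,dt=\frac{e^{-\sqrt2|u|/\sigma}}{\sigma\sqrt2}.$$

Summing over the central points gives, for every sequence $1\le l\le K$,
$$\mathbb E\Phi_k(l)\sim1-\exp\Bigl(-\frac l{\sigma\sqrt{2\theta}}\Bigr).$$
For $l/\sqrt\theta\to\infty$, this follows from the bounded case by monotonicity and $\Phi_k\le1$.

Take $l=1$ and $l=1/\varepsilon$. Proposition 1 gives
$$R^*\sim\frac w{\sigma\sqrt{2pT}},\qquad\frac{R_{\rm hold}}{R^*}\sim\sqrt p\,\Psi(x),\qquad\frac{R_{\rm one}}{R^*}\sim\Psi(\sqrt p\,x).$$
In particular $R^*/V_{\rm b}\to\infty$, so $R^*\sim V^*$. Finally, $\Psi(x)\asymp\min\{x,1\}$ gives
$$\frac{R_{\rm hold}}{\varepsilon R^*}\asymp\min\Bigl\{\sqrt{pT},\frac{\sqrt p}\varepsilon\Bigr\}.$$
In the three cases of the corollary, this ratio tends to infinity, tends to zero, or stays bounded away from both. Theorem 3 gives the stated conclusion in each case. ∎
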